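# Step-Size Limits for Couplings of Multinomial Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Fjelde, Sutton and Ge (2021) couple two multinomial Hamiltonian Monte Carlo (HMC) chains by sharing the momentum and drawing the two trajectory indices from a maximal coupling or a $W_2$-coupling. The main reported benefit is tolerance of large step sizes. We determine how much tolerance any non-anticipating index coupling can give on the $d$-dimensional standard Gaussian. We take independent stationary starts, trajectory length below $\pi$, and step size $\varepsilon=d^{-\beta+o(1)}$ with $1/6<\beta<1/4$. Each of the two existing couplings needs $\exp(\Omega(\varepsilon^4d))$ iterations to meet. For the best index coupling, the logarithm of the median meeting time has order $\log d+\varepsilon^7d^{3/2}$, so polynomial meeting ends at $\beta=3/14$. This order is attained by alternating the two couplings that fail separately. If one momentum is also rotated in a plane, the median falls to $O(\varepsilon^4d\log d)$ throughout the range.

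## 1 Introduction

Two Markov chains that are coupled so as to meet exactly turn Markov chain Monte Carlo (MCMC) into a source of unbiased estimators (Glynn and Rhee, 2014; Jacob et al., 2020). Each estimator costs at least the meeting time. Heng and Jacob (2019) built such a coupling for Metropolis HMC and found it sensitive to tuning.

Xu et al. (2021) turned to multinomial HMC, which may select any point of its numerical trajectory. They proposed two couplings of the selected indices. In fixed dimension, they gave geometric tail bounds for sufficiently small step sizes and trajectory lengths. In simulations, both couplings tolerated larger step sizes than coupled Metropolis HMC, and neither was always better than the other.

We ask how far this tolerance can be pushed by choosing the index coupling well. We use the target and initialization of their first experiment: the standard Gaussian, with both chains drawn from it. The trajectory length tends to a limit in $(0,\pi)$, and $\varepsilon=d^{-\beta+o(1)}$ with $1/6<\beta<1/4$. Thus the step size overshoots the usual HMC scale $d^{-1/4}$. For large $d$ we prove the following.

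| Coupling | Median meeting time |
|---|---|
| Maximal alone, or $W_2$ alone | at least $\exp(c\varepsilon^4d)$ |
| Any non-anticipating index coupling | at least $\max\{c\varepsilon^4d\log d,\ \exp(c\varepsilon^7d^{3/2})\}$ |
| Alternating $W_2$ and maximal | at most $C\varepsilon^4d\log d\cdot\exp(C\varepsilon^7d^{3/2})$ |
| Alternating, with rotated momentum | at most $C\varepsilon^4d\log d$ |

First, neither existing coupling improves on the exponent $1/4$. Second, alternating them improves it to $3/14$, and no non-anticipating index coupling goes further. At $\varepsilon=d^{-3/14}$, alternation reduces the meeting time from $\exp(\Omega(d^{1/7}))$ to the optimal order $d^{1/7}\log d$. Finally, the obstruction comes from sharing the momentum, since the last row uses the same marginal chains as the third.

## 2 Background

### 2.1 Multinomial HMC

The target is $\mathcal N_d=\mathcal N(0,I_d)$, with Hamiltonian $\mathcal E(q,p)=(\|q\|^2+\|p\|^2)/2$. A leapfrog step of size $\varepsilon$ is
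$$
q_1=(1-\varepsilon^2/2)q+\varepsilon p,\qquad p_1=p-\tfrac{\varepsilon}{2}(q+q_1).
$$
From a state $x$, multinomial HMC draws $p\sim\mathcal N_d$ and $L_{\rm f}$ uniformly from $\{0,\dots,L\}$. It computes the leapfrog iterates $(q_\ell,p_\ell)$ of $(x,p)$ for $L_{\rm f}-L\le\ell\le L_{\rm f}$. It then moves to $q_\ell$ with probability proportional to $e^{-\mathcal E(q_\ell,p_\ell)}$. This kernel preserves the target (Betancourt, 2017).

### 2.2 Coupled MCMC kernels

Let $X_0,Y_0$ be independent draws from $\mathcal N_d$, and let $\tau=\inf\{n:X_n=Y_n\}$. With this initialization, the one-step lag used in unbiased estimation only shifts $\tau$ by one.

An **index-coupled scheme** has parameters $\alpha\in[0,1/2]$ and $\sigma>0$, which may depend on $d$. At each iteration a common coin chooses between two moves.

- With probability $\alpha$, both chains take a random-walk Metropolis–Hastings (RWMH) step with Gaussian proposal covariance $\sigma^2I_d$, coupled in any way.
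- Otherwise, both take a multinomial HMC step with the same $p$ and $L_{\rm f}$. The indices $(i,j)$ are drawn from any coupling of the two index laws $\mu,\nu$.

The coin, $p$ and $L_{\rm f}$ are independent of the past. Given these and the past, each chain moves with its prescribed law. The couplings may depend on the iteration number, the whole past and the current trajectories. This is what *non-anticipating* means here.

Xu et al. (2021) use two index couplings. A **maximal coupling** minimizes $\mathbb P(i\ne j)$. It puts mass $\min(\mu_i,\nu_i)$ on $(i,i)$, so that $\mathbb P(i\neq j)={\rm TV}(\mu,\nu)$. A **$W_2$-coupling** minimizes the expected squared distance between the two selected positions.

## 3 Alternating Couplings for Multinomial HMC

Put $\zeta=\varepsilon^2/4$ and $h=2\arcsin(\varepsilon/2)$. Three scales govern the problem:
$$
N=\frac{\zeta^2d}{1-\zeta}\sim\frac{\varepsilon^4d}{16},\qquad
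\eta=h\sqrt N\sim\frac{\varepsilon^3\sqrt d}{4},\qquad
\Lambda=\eta N\sim\frac{\varepsilon^7d^{3/2}}{64}.
$$

### 3.1 Alternating coupling

Let $M=\lceil40N\log d\rceil$, $\alpha=1/M$ and $\sigma=1/d$. Divide the iterations into cycles of length $3M$. HMC steps use the $W_2$-coupling during the first $M$ iterations of each cycle, and a maximal coupling during the other $2M$. RWMH steps use maximally coupled proposals and a common acceptance uniform. This is an index-coupled scheme, and its chains stay together once they meet.

### 3.2 Rotated momentum

We also study a variant outside that class. At states $x,y$, let $\Pi$ be the orthogonal projection onto a plane containing both. Let $O$ be the rotation of this plane taking $x/\|x\|$ to $y/\|y\|$, extended by the identity. Give the first chain momentum $p$ and the second $p'=Op$, and otherwise follow Section 3.1. Since $p'\sim\mathcal N_d$, the marginal chains are unchanged. This adapts an idea of Papp and Sherlock (2022).

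### 3.3 An illustration of the mechanism

The following picture is heuristic and is not used in the proofs. Each index law resembles a Gaussian spread over $1/\eta$ indices. When $\|x-y\|^2=rd$, the two laws are shifted by about $\sqrt r/\eta$ indices. Equal indices reduce $r$ by about $r/N$, while a discrepancy of $k$ indices adds about $\eta^2k^2/N$.

The maximal coupling errs with probability about $\sqrt r$, and then by about $1/\eta$ indices. It adds $\sqrt r/N$ on average, so $r$ stalls at a constant. The $W_2$-coupling makes small errors instead. It cannot err by less than one index, so $r$ stalls near $\eta^2$.

At that level the maximal coupling errs with probability only about $\eta$. It therefore survives a relaxation time of $N$ steps with probability $e^{-\Theta(\eta N)}=e^{-\Theta(\Lambda)}$.

## 4 Theoretical analysis

**Proof sketch.** The index laws form a two-parameter exponential family on a lattice. A shared momentum separates the parameters of the two chains, which forces disagreement under every index coupling. An exponential supermartingale turns this into the lower bounds. For the upper bounds, a transport inequality shows that the $W_2$-coupling contracts down to the lattice scale. A change of measure then bounds the probability that the maximal coupling makes no further error.

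**Assumption 1.** As $d\to\infty$, $\log(1/\varepsilon)/\log d\to\beta\in(1/6,1/4)$ and $\varepsilon L\to T\in(0,\pi)$.

All statements are under Assumption 1 and for sufficiently large $d$, uniformly over schemes. Positive constants $c,C$ depend only on $\beta,T$ and may change between occurrences. The quantities $N$, $1/\eta$ and $1/\zeta$ grow polynomially in $d$, and $N\le d^{1/3}$.

Define the shells
$$
G=\{x:|\|x\|^2-d|\le\zeta d/20\},\qquad G_0=\{x:|\|x\|^2-d|\le\zeta d/40\}.
$$
Chi-squared concentration gives $\mathcal N_d(G^c)\le\mathcal N_d(G_0^c)\le e^{-cN}$. Label the trajectory index $\ell$ by $u=\eta\ell$. The labels form a window $I\subset\eta\mathbb Z$ containing $0$. Set
$$
\psi(u)=\frac N2\sin^2\frac u{\sqrt N},\qquad \phi(u)=\frac{\sqrt N}2\sin\frac{2u}{\sqrt N}.
$$

**Lemma 4.1.** *Let $v=p/\sqrt{1-\zeta}$ and $x(s)=x\cos s+v\sin s$. The position labelled $u$ is $x(u/\sqrt N)$, and its energy error is*
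$$
E_x(u)=\frac\zeta2\big(\|x(u/\sqrt N)\|^2-\|x\|^2\big)=a\psi(u)+b\phi(u),\tag{1}
$$
*where $a=\zeta(\|v\|^2-\|x\|^2)/N$ and $b=\langle x,p\rangle/\sqrt d$. If $x,p\in G$, then $a\in[0.9,1.1]$.*

*Proof.* We have $\cos h=1-\varepsilon^2/2$ and $\sin h=\varepsilon\sqrt{1-\zeta}$. The recursion $q_{\ell+1}+q_{\ell-1}=2q_\ell\cos h$ then gives $q_\ell=x(\ell h)$. Leapfrog conserves $\|p\|^2+(1-\zeta)\|q\|^2$, which gives the first equality in (1). Expanding the square gives the second. Finally,
$$
a=1+\frac{\|p\|^2-d}{\zeta d}-(1-\zeta)\frac{\|x\|^2-d}{\zeta d}.\qquad\square
$$

The law of the label is therefore $\mu_{a,b}\propto e^{-a\psi-b\phi}$ on $I$. Primes refer to the second chain, so $\mu=\mu_{a,b}$ and $\nu=\mu_{a',b'}$. The selected labels are $u,u'$, and $s=u/\sqrt N$, $t=u'/\sqrt N$. We track
$$
r=\frac{\|x-y\|^2}{d},\qquad z=a-a'=\frac{\zeta(\|y\|^2-\|x\|^2)}{N}.
$$
Their values after one step are $r^+,z^+$. Put $S=|u-u'|$ on HMC steps and $S=0$ on RWMH steps.

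### 4.1 Lower bounds via forced disagreement

In the next two lemmas, fix an index-coupled scheme and condition on its past. Suppose the current states satisfy $x,y\in G$ and $r\ge N^2/d$. The proofs are in Appendices B.1 and B.2.

**Lemma 4.2.** *There is a random variable $W\ge0$ with $\mathbb Ee^{cW}\le C$ such that, with probability at least $1-e^{-cN}$,*
$$
r^+\ge\Big(1-\frac WN\Big)r+\frac{S^2}{2N}.\tag{2}
$$

**Lemma 4.3.** *Suppose also that $r\le1$.*

1. *Every index coupling has $\mathbb E\min(1,S)\ge c\sqrt r$.*
2. *Every maximal coupling has $\mathbb E\min(1,S^2)\ge c\sqrt r$.*
3. *Every $W_2$-coupling has $\mathbb P(S\ne0)\ge c\min(1,\sqrt r/\eta)$.*

**Theorem 4.1.** *Take the target $\mathcal N_d$, independent stationary starts and Assumption 1. Every index-coupled scheme satisfies, for all $n\ge0$,*
$$
\mathbb P(\tau\le n)\le4(n+1)e^{-c\Lambda}
\qquad\text{and}\qquad
\mathbb P(\tau\le n)\le\frac{Cn}{N\log d}+o(1).\tag{3}
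$$
*If all its HMC steps use a maximal coupling, or all use a $W_2$-coupling, then*
$$
\mathbb P(\tau\le n)\le4(n+1)e^{-cN}.\tag{4}
$$

*Proof.* For a small constant $\kappa>0$, choose $\lambda$ and $r_*$ as follows, and put $K=\lambda Nr_*$.

| Index coupling | $\lambda$ | $r_*$ | $K$ |
|---|---|---|---|
| arbitrary | $1/\eta$ | $\kappa\eta^2$ | $\kappa\Lambda$ |
| maximal | $1$ | $\kappa$ | $\kappa N$ |
| $W_2$ | $1/\eta^2$ | $\kappa\eta^2$ | $\kappa N$ |

In each case $r_*/4\ge N^2/d$, because $N^2/d=O(\varepsilon^2\eta^2)$. We take $\kappa$ small enough that all the exceptional probabilities $e^{-cN}$ below are at most $e^{-K}$. Let $V=e^{-\lambda Nr}$ and suppose $x,y\in G$.

First let $r_*/4\le r\le r_*$, so that $\lambda r\le\kappa$. Since $S$ is a multiple of $\eta$, we have $S^2/\eta\ge S$ and $S^2/\eta^2\ge\mathbf 1\{S\ne0\}$. In all three cases, Lemma 4.3 therefore gives
$$
\mathbb E\big[1-e^{-\lambda S^2/2}\big]\ge\tfrac13\,\mathbb E\min(1,\lambda S^2)\ge c\lambda r/\sqrt\kappa .
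$$
By Lemma 4.2 and convexity, $\mathbb Ee^{\lambda rW}-1\le C\lambda r$. Hence, for small $\kappa$,
$$
\mathbb Ee^{\lambda rW-\lambda S^2/2}\le\mathbb E\big[e^{\lambda rW}-1\big]+\mathbb Ee^{-\lambda S^2/2}\le1 .
$$
With (2), this yields $\mathbb EV^+\le V+e^{-K}$.

Now let $r>r_*$. By (2) and the exponential moment of $W$, we have $r^+\ge r_*/2$ with probability at least $1-e^{-cN}$. So $\mathbb EV^+\le2e^{-K/2}$.

Let $n_*$ be the first time at which $r<r_*/4$ or either chain is outside $G$. Initially $\mathbb P(r_0<1)\le e^{-cd}$, so $\mathbb EV_0\le2e^{-K/2}$. The two cases give
$$
\mathbb EV_{n\wedge n_*}\le2(n+1)e^{-K/2}.
$$
On $\{\tau\le n\}$, either $V_{n\wedge n_*}\ge e^{-K/4}$ or a chain leaves $G$ by time $n$. Both chains are stationary, so the latter event has probability at most $2(n+1)e^{-K}$. Markov's inequality now gives $\mathbb P(\tau\le n)\le4(n+1)e^{-K/4}$. This proves (4) and the first part of (3).

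For the second part we may assume $n\le N\log d$. Stop instead when $r<N^2/d$ or a chain leaves $G$. With probability $1-o(1)$, both chains remain in $G$ through time $n$, $r_0\ge1$, and every step before stopping satisfies $\log r^+\ge\log r-2W/N$. Since $N^2/d\le d^{-1/3}$, meeting requires the variables $W$ of these steps to sum to at least $N\log d/6$. Their sum has mean at most $Cn$, and Markov's inequality finishes the proof. $\square$

### 4.2 Upper bounds for the alternating coupling

Let $G_*$ be the set of states from which multinomial HMC stays in $G_0$ at times $0,\dots,3M$ with probability at least $1-1/d$. Stationarity and Markov's inequality give
$$
\mathcal N_d(G_*^c)\le d(3M+1)\,\mathcal N_d(G_0^c)\le e^{-cN}.\tag{5}
$$
The next two lemmas concern HMC steps only, started from any $x,y\in G_*$, with shared or rotated momenta. The proofs are in Appendices B.3 and B.4.

**Lemma 4.4.** *After $M$ steps of the $W_2$-coupling, the following holds with probability at least $1/2$: $r_M+z_M^2\le C\eta^2$ and, if the momenta are rotated, also $|z_M|\le1/N$.*

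**Lemma 4.5.** *Let $2M\le j<3M$. Run $M$ steps of the $W_2$-coupling and then $j-M$ steps of a maximal coupling. The event $\{X_j\in G,\ \|X_j-Y_j\|\le d^{-3}\}$ has probability at least $ce^{-C\Lambda}$ with shared momenta, and at least $c$ with rotated momenta.*

**Theorem 4.2.** *Take the target $\mathcal N_d$, independent stationary starts and Assumption 1. The alternating scheme satisfies, for all integers $k\ge0$,*
$$
\mathbb P(\tau>3Mk)\le(1-\omega)^k+e^{-cN},
$$
*where $\omega=ce^{-C\Lambda}$ with shared momenta and $\omega=c$ with rotated momenta.*

*Proof.* Consider a cycle that starts with both states in $G_*$. Its first RWMH step is iteration $j+1$ for some $2M\le j<3M$ with probability
$$
(1-1/M)^{2M}-(1-1/M)^{3M}\longrightarrow e^{-2}-e^{-3}>0 .
$$
Condition on $j$ and apply Lemma 4.5. On its event, the two RWMH proposals coincide with probability at least $1-d^{-3}/\sigma=1-d^{-2}$. The proposal of the first chain changes its squared norm by $o(1)$ in probability, and $\|X_j\|^2-\|Y_j\|^2=o(1)$. So both chains accept the same point with probability $1-o(1)$. The cycle thus produces a meeting with probability at least $\omega$.

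Write $P_k=\mathbb P(\tau>3Mk)$. Stationarity gives $P_{k+1}\le P_k-\omega\,(P_k-2\mathcal N_d(G_*^c))$. Iterate this inequality and use (5). $\square$

The two theorems combine as follows.

**Corollary 4.1.** *In the same setting, let $m_*$ be the smallest median meeting time among index-coupled schemes. Then*
$$
\log m_*\asymp\log d+\varepsilon^7d^{3/2}.
$$
*In particular, $m_*$ is polynomially bounded in $d$ if and only if $\varepsilon=O(d^{-3/14}(\log d)^{1/7})$. If $\varepsilon=O(d^{-3/14})$, then $m_*\asymp\varepsilon^4d\log d$.*

The lower bounds are not caused by slow mixing. Let $\mathcal K$ be the marginal mixture kernel of Section 3.1. The rotated scheme and the coupling inequality give
$$
\int{\rm TV}\big(\mathcal K^{3Mk}(x,\cdot),\mathcal N_d\big)\,\mathcal N_d({\rm d}x)\le(1-c)^k+e^{-cN}.
$$

## 5 Related Work

The closest work is Xu et al. (2021), from which we take the framework and both index couplings. Their tail bound has dimension-dependent constants and does not conflict with Theorem 4.1. Nor does their Gaussian experiment: with $d=1000$ and $\varepsilon\le0.45$ one has $N\le2.7$, whereas our results concern large $N$.

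The scale $d^{-1/4}$ is classical for HMC (Beskos et al., 2013), as is $d^{-1/6}$ for a single leapfrog step (Roberts and Rosenthal, 1998). Bou-Rabee and Oberdörster (2024) couple No-U-Turn chains on the standard Gaussian with step sizes at most of order $d^{-1/4}$, where index selection can be compared with uniform selection. Like them, we use Gaussian shells and the quadratic invariant of leapfrog. Gruffaz et al. (2026) compare index-selection rules through mixing bounds on Gaussian targets. In our regime the index law is concentrated on a vanishing fraction of the trajectory.

Papp and Sherlock (2022) show that, in a high-dimensional limit, common random numbers leave RWMH chains at a positive normalized distance because their acceptance decisions differ. They repair this by matching the noise along the two gradients, and they mention rotations as one way to do so. Section 3.2 transfers that idea to HMC.

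Contracting first and coalescing later is also an established strategy (Heng and Jacob, 2019; Biswas et al., 2022). Our supermartingale is a drift argument in the style of Hajek (1982). To our knowledge, the exponent $3/14$, the bound over all non-anticipating index couplings, and its attainment by alternation are new.

## 6 Conclusion

In the Gaussian setting of Assumption 1, the best index coupling extends polynomial meeting from step size $d^{-1/4}$ to $d^{-3/14}$, up to a logarithm. Rotating the momentum extends it to every exponent $\beta\in(1/6,1/4)$.

These are asymptotic results on the price of an oversized step, and they do not recommend taking one. The upper bounds control quantiles of the meeting time rather than its mean. We leave open anisotropic targets, trajectories longer than $\pi$, and couplings that look ahead at future momenta.

## Appendix A: Properties of One Transition

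We write $e_d$ for any quantity that is $O(d^{-k})$ for every $k$, uniformly over the states considered.

### A.1 The index laws

Throughout this subsection, $a,a'\in[0.9,1.1]$.

**Lemma A.1.**

1. *Under $\mu_{a,b}$, $\mathbb Ee^{c_1u^2}\le e^{C(1+b^2)}$ for a constant $c_1>0$, and $\mathbb E|u|^k\le C_k(1+|b|)^k$.*
2. *If $|b|\le4$, then $\mu_{a,b}(w)\ge c\eta$ for $w\in I\cap[-2,2]$.*
3. *Suppose $b$ stays bounded and $I$ extends beyond $\pm\log d$. The mean of any fixed polynomial in $(u,\phi,\psi)$ then differs by $o(1)$, uniformly, from the mean of that polynomial in $(u,u,u^2/2)$ under $\mathcal N(-b/a,1/a)$.*

*Proof.* Since $hL\to T<\pi$, we have $cu^2\le\psi(u)\le u^2/2$ and $|\phi(u)|\le|u|$ on $I$. Thus $a\psi+b\phi\ge2c_1u^2-Cb^2$ for some $c_1>0$, and
$$
\eta\sum_{u\in I}e^{c_1u^2-a\psi(u)-b\phi(u)}\le Ce^{Cb^2}.
$$
The window contains all lattice points of $[0,1]$ or of $[-1,0]$, so $\eta\sum_Ie^{-a\psi-b\phi}\ge ce^{-|b|}$. These bounds give the exponential moment and part 2. Jensen's inequality gives $\mathbb E\exp(c_1u^2/(1+b^2))\le e^C$, and hence the other moments. Part 3 is convergence of Riemann sums, dominated by a polynomial times $e^{-2c_1u^2}$. $\square$

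The *monotone coupling* of two laws on $\mathbb R$ applies both quantile functions to one uniform variable. It minimizes both $\mathbb E|u-u'|$ and $\mathbb E(u-u')^2$.

We use one further standard fact. Suppose a density $\rho$ on an interval is proportional to $e^{-aw^2/2-bw-g(w)}$, with $|g|\le\kappa$. Then, for every density $\rho'$,
$$
{\rm Var}_\rho(w)\le\frac{e^{2\kappa}}a,\qquad W_2^2(\rho',\rho)\le\frac{2e^{2\kappa}}a\,{\rm KL}(\rho'\,|\,\rho).\tag{6}
$$
The corresponding logarithmic Sobolev inequality follows from Bakry and Émery (1985) and Holley and Stroock (1987). It implies the variance bound and the transport bound (Otto and Villani, 2000; Bobkov et al., 2001).

**Lemma A.2.** *Let $\mu=\mu_{a,b}$ and $\nu=\mu_{a',b'}$ have distribution functions $F,F'$. Put $\delta=|a-a'|+|b-b'|$ and $B=1+|b|+|b'|$.*

1. *${\rm TV}(\mu,\nu)\le\mathbb E_\mu|\log(\mu/\nu)|\le CB^2\delta$.*
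2. *If $|b|,|b'|\le4$ and $I\supset\eta\mathbb Z\cap[-2,2]$, then $\eta\sum_{w\in I,\,|w|\le2}|F(w)-F'(w)|\ge c\delta$.*
3. *If $|b|,|b'|\le\log d$, the monotone coupling satisfies*
$$
\mathbb E(u-u')^2\le1.3(b-b')^2+CB^4(a-a')^2+CB^2\eta\delta+e_d .
$$

*Proof.* Let $f=(a-a')\psi+(b-b')\phi$. Let $\mu_\theta$, $0\le\theta\le1$, interpolate the parameters linearly from $\mu$ to $\nu$. Then $\frac{{\rm d}}{{\rm d}\theta}\mathbb E_\theta g={\rm Cov}_\theta(g,f)$ for every function $g$, and
$$
\log(\mu/\nu)=-f+\int_0^1\mathbb E_\theta f\,{\rm d}\theta.\tag{7}
$$

*Part 1.* Use ${\rm TV}(\mu,\nu)=\mathbb E_\mu(1-\nu/\mu)_+$, then (7) and Lemma A.1.

*Part 2.* By (7), $g=\log(\mu/\nu)$ is a linear combination of $1,\phi,\psi$. Its coefficient vector has Euclidean norm $\|g\|\ge\delta/\sqrt2$. Let $\chi(w)=(1-|w|)_+$. Since $(\mu-\nu)g\ge\min(\mu,\nu)g^2$, Lemma A.1 gives
$$
\sum_I\chi g\,(\mu-\nu)\ge c\eta\sum_I\chi g^2\ge c\|g\|^2 .
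$$
The last step holds because $(1,\phi,\psi)$ converges uniformly on $[-1,1]$ to the linearly independent functions $(1,w,w^2/2)$.

The function $\chi g$ is $C\|g\|$-Lipschitz and vanishes outside $[-1,1]$. Summation by parts therefore bounds the left side by $C\|g\|\,\eta\sum_{|w|\le2}|F-F'|$. Divide by $\|g\|$.

*Part 3.* Condition all the laws $\mu_\theta$ on $|u|\le\log^2d$. By Lemma A.1 this removes mass $e_d$. The window has diameter $O(\sqrt N)$, so the optimal quadratic cost changes by $e_d$. We work with the conditioned laws from now on.

Spread each atom uniformly over the interval of length $\eta$ centred at it. The resulting densities $\tilde\mu_\theta$ live on a common interval. They have the form required for (6), with
$$
\kappa=O(\eta\log^2d+N^{-1}\log^8d)=o(1).
$$
Hence ${\rm Var}_\theta(u)\le1/0.9+o(1)$. Since $\phi(u)=u+o(1)$ on this interval,
$$
{\rm Var}_\theta(f)^{1/2}\le(0.9^{-1/2}+o(1))\,|b-b'|+CB^2|a-a'| .
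$$
Spreading preserves relative entropy, and ${\rm KL}(\mu_1|\mu_0)=\int_0^1\theta\,{\rm Var}_\theta(f)\,{\rm d}\theta$. As $0.9^{-2}<1.3$, (6) yields
$$
W_2^2(\tilde\mu_0,\tilde\mu_1)\le1.3(b-b')^2+CB^4(a-a')^2 .
$$

Generate $u,u'$ and their spread versions $\tilde u,\tilde u'$ from one uniform variable. Then $|u-u'|\le|\tilde u-\tilde u'|+\eta$. Multiplying by $|u-u'|$ and using the arithmetic–geometric mean inequality gives
$$
(u-u')^2\le(\tilde u-\tilde u')^2+2\eta|u-u'| .
$$
Finally, Kantorovich duality and the covariance formula give
$$
\mathbb E|u-u'|\le\sup_\theta\,{\rm Var}_\theta(u)^{1/2}\,{\rm Var}_\theta(f)^{1/2}\le CB^2\delta .
$$
Combining the last three displays proves part 3. $\square$

### A.2 The two trajectories

Let $x,y\in G$, and put $\xi=\langle x-y,p\rangle/\|x-y\|$, with $\xi=0$ if $x=y$. With either momentum coupling, $|b|,|b'|\le2\|\Pi p\|$ and $|\xi|\le\|\Pi p\|$.

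Call $p$ *regular* if $p\in G$ and $\|\Pi p\|\le c_0\sqrt N$. This has probability at least $1-e^{-cN}$. By Lemma A.1, we can fix $c_0$ so small that, given a regular $p$,
$$
\mathbb P\big(\max(|s|,|t|)>1/2\big)\le e^{-cN}.\tag{8}
$$

**Lemma A.3.** *For regular $p$, with shared or rotated momenta, every $W_2$-coupling is within total variation $e^{-cN}$ of the monotone coupling.*

*Proof.* We have $\langle v,v'\rangle=(1+o(1))d$ and $|\langle x,y\rangle|\le(1+o(1))d$. The products $\langle x,v'\rangle$ and $\langle y,v\rangle$ are $o(d)$. For $|s|,|t|\le1/2$, it follows that
$$
\partial_s\partial_t\|x(s)-y(t)\|^2=-2\langle\dot x(s),\dot y(t)\rangle\le-2d\,(\cos1-o(1))<0 .
$$
So an optimal plan cannot charge two oppositely ordered pairs in this square: exchanging partners would lower its cost. Its restriction to the square is thus the monotone coupling of the restriction's own marginals.

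By (8), the cumulative sums of those marginals are within $e^{-cN}$ of $F,F'$. The entries of a monotone coupling are
$$
\big(\min\{F(w),F'(w')\}-\max\{F(w-\eta),F'(w'-\eta)\}\big)_+ .
$$
Each of the $(L+1)^2$ entries therefore differs by $O(e^{-cN})$. Summing, and decreasing $c$, proves the claim. $\square$

**Lemma A.4.** *If both trajectories use the same regular $p$, and $|s|,|t|\le1/2$, then*
$$
\frac{\|x(s)-y(t)\|^2}{d}=r\cos s\cos t+(1+o(1))\,4\sin^2\frac{s-t}2+R,
$$
*where*
$$
|R|\le|s-t|\Big[(|s|+|t|)\min(3\sqrt r,\,2\zeta|z|)+3|\xi|\sqrt{r/d}\Big].
$$

*Proof.* Direct expansion gives
$$
\begin{aligned}
\|x(s)-y(t)\|^2={}&\cos s\cos t\,\|x-y\|^2+\|(\cos s-\cos t)x+(\sin s-\sin t)v\|^2\\
&+\cos t\,\big[(\cos s-\cos t)(\|x\|^2-\|y\|^2)+2(\sin s-\sin t)\langle x-y,v\rangle\big].
\end{aligned}
$$
The Gram matrix of $x,v$ is $d(I_2+o(1))$, which identifies the second term. For the last line, use $|\cos s-\cos t|\le|s-t|(|s|+|t|)$ and $|\|x\|^2-\|y\|^2|/d\le\min(3\sqrt r,2\zeta|z|)$. $\square$

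## Appendix B: Technical Details

### B.1 Proof of Lemma 4.2

*HMC steps.* With probability at least $1-e^{-cN}$, Lemma A.4 applies. Its middle term is at least $0.9(s-t)^2$, and
$$
|R|\le\tfrac14(s-t)^2+Cr(s^2+t^2+\xi^2/d).
$$
Also $\cos s\cos t\ge1-(s^2+t^2)/2$. Thus (2) holds with $W=C(u^2+u'^2+\xi^2)\mathbf 1\{p\in G\}$.

The variables $b,b',\xi$ are centred Gaussians with variance at most $2$. For small $\theta>0$, Lemma A.1 and Jensen's inequality give
$$
\mathbb E\big[e^{\theta c_1u^2};\,p\in G\big]\le\mathbb Ee^{\theta C(1+b^2)}\le C,
$$
and the same holds for $u'$. Hölder's inequality gives $\mathbb Ee^{cW}\le C$ for every coupling.

*RWMH steps.* Condition on the length $\ell$ of a proposed increment $w$ from $x\in G$. Its direction is uniform, so the spherical cap bound gives
$$
\mathbb P(\langle x,w\rangle\le-\ell^2/4)\le e^{-d\ell^2/(32\|x\|^2)}\le e^{-\ell^2/64}.
$$
Outside this event, the acceptance probability is at most $e^{-\ell^2/4}$. The distance $J$ actually moved therefore satisfies $\mathbb P(J>\ell)\le2e^{-\ell^2/64}$, for every $\sigma$. The same holds for the distance $J'$ moved by the second chain.

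Since $\|x-y\|\ge N$, we have $r^+\ge r(1-2(J+J')/N)$. Take $W=2(J+J')$. $\square$

### B.2 Proof of Lemma 4.3

With probability at least $1/4$, all of the following hold: the step is an HMC step, $p$ is regular, $|\xi|\ge1/2$, $|b|,|b'|\le4$, and $I\supset\eta\mathbb Z\cap[-2,2]$. Condition on such a momentum and window. Since $b-b'=\sqrt r\,\xi$, we have $\delta\ge\sqrt r/2$.

*Part 1.* Under any coupling, $|F(w)-F'(w)|\le\mathbb P(\min(u,u')\le w<\max(u,u'))$. Sum over $|w|\le2$ and apply Lemma A.2(2) to get
$$
c\delta\le\mathbb E\min(S,5)\le5\,\mathbb E\min(1,S).
$$

*Part 2.* A maximal coupling has $\mathbb P(S\ne0)\le C\delta$ by Lemma A.2(1). By part 1 and Cauchy–Schwarz,
$$
c\delta^2\le\mathbb P(S\ne0)\,\mathbb E\min(1,S^2)\le C\delta\,\mathbb E\min(1,S^2).
$$

*Part 3.* Consider first the monotone coupling. If $F(w)\ge F'(w)$, then $\mathbb P(u=w<u')=\min\{\mu(w),F(w)-F'(w)\}$. The symmetric formula holds otherwise. These events are disjoint for distinct $w$, so Lemma A.1(2) gives
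$$
\mathbb P(S\ne0)\ge\sum_{|w|\le2}\min\{c\eta,|F(w)-F'(w)|\}.
$$
Since $|F-F'|\le C\delta$, each summand is at least $c\min(1,\eta/\delta)|F(w)-F'(w)|$. By Lemma A.2(2), the sum is at least $c\min(1,\delta/\eta)$. Lemma A.3 transfers this bound to the $W_2$-coupling. Its error $e^{-cN}$ is absorbed because $r\ge N^2/d$. $\square$

### B.3 Proof of Lemma 4.4

Fix $x,y\in G$. The difference $b-b'$ is a centred Gaussian, whose standard deviation we call $\varrho$. Then
$$
\varrho=\sqrt r\ \ \text{(shared)},\qquad
\varrho=\frac{|\|x\|-\|y\||}{\sqrt d}\le\min(\sqrt r,\zeta|z|)\ \ \text{(rotated)}.\tag{9}
$$
With rotated momenta we also have
$$
\|v'-v\|\le4\sqrt r\,\|\Pi p\|,\tag{10}
$$
because the unit vectors along $x$ and $y$ are within $3\sqrt r$ of each other.

Let $A$ be the event that $p\in G$, $\|\Pi p\|\le\frac12\log d$ and $|u|,|u'|\le\log^2d$. By Lemma A.1, $\mathbb P(A^c)=e_d$. The quantities $r^+$ and $z^+$ are polynomially bounded in $d$ and $\|p\|$. So $A^c$ contributes only $e_d$ to their moments.

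The window extends beyond $\pm\log d$ with probability $1-o(1)$, and $b$ has variance $1+o(1)$. Apply Lemma A.1(3) on a sufficiently large bounded range of $b$. Since $1.1^{-1}+1.1^{-2}>1.7$,
$$
\mathbb E[u^2;A]\ge1.7,\qquad\mathbb E[u'^2;A]\ge1.7.\tag{11}
$$
Lemmas A.2(3) and A.3 give
$$
\mathbb E[S^2;A]\le1.3\varrho^2+Cz^2+C\eta(|z|+\varrho)+e_d.\tag{12}
$$

*Drift of $r$.* On $A$, use Lemma A.4 together with $\sqrt{N/d}=O(\zeta)$ and $\zeta\log^3d\to0$. For shared momenta this gives
$$
N(r^+-r)\le-(1-o(1))\,r\,\frac{u^2+u'^2}2+(1+o(1))S^2+o(1)(r+z^2).
$$
By (10), rotation changes $\sqrt{r^+}$, at given $s,t$, by at most $4|t|\,\|\Pi p\|\sqrt{r/d}=o(1/N)\sqrt r$. So the same inequality holds for rotated momenta. Taking expectations and using (9), (11) and (12),
$$
N\,\mathbb E(r^+-r)\le-r/3+C(z^2+\eta^2).\tag{13}
$$

*Drift of $z$.* By (1),
$$
z^+-z=-\frac2N\big(E_x(u)-E_y(u')\big).\tag{14}
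$$
For a given window, let $m(a,b)$ be the mean of $a\psi+b\phi$ under $\mu_{a,b}$. Then
$$
\partial_am=\mathbb E\psi-{\rm Cov}(\psi,a\psi+b\phi),\qquad
\partial_bm=\mathbb E\phi-{\rm Cov}(\phi,a\psi+b\phi).
$$
Both derivatives are at most $C(1+|b|)^4$ in absolute value. Under the conditions of Lemma A.1(3), evaluating Gaussian moments gives $\partial_am=b^2/(2a^2)+o(1)$.

The mean of (14) depends only on the two marginal kernels. We may therefore compute it with rotated momenta, whichever coupling is in use. On $\{p\in G\}$, integrate the gradient of $m$ along the segment from $(a',b')$ to $(a,b)$.

Along this segment, the second parameter is $1+o(1)$ times the standard Gaussian $\langle x,p\rangle/\|x\|$. By dominated convergence, the average of $\partial_am$ is at least $1/(2\cdot1.1^2)-o(1)>0.41$. By (9), the $\partial_bm$ term contributes $O(\zeta|z|)$. Hence
$$
z\,\mathbb E\big(E_x(u)-E_y(u')\big)\ge0.4z^2-e_d .
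$$

On $A$ we also have $|E_x(u)-E_y(u')|\le C(S+|z|+|b-b'|)\log^4d$. Using this with (12) and (14),
$$
N\,\mathbb E\big((z^+)^2-z^2\big)\le-1.5z^2+\frac{C\log^8d}{N}\big(\varrho^2+\eta|z|+\eta\varrho\big)+e_d.\tag{15}
$$

*Iteration.* For either momentum coupling, the right side of (15) is at most $-z^2+o(1)(r+\eta^2)$. Let $\Phi=r+C_1z^2$, with $C_1\ge1$ large. By (13),
$$
\mathbb E\Phi^+\le\Big(1-\frac1{4N}\Big)\Phi+\frac{C\eta^2}N .
$$
Let $H$ be the event that both chains are in $G$ at times $0,\dots,M-1$. They start in $G_*$, so $\mathbb P(H)\ge1-2/d$. Iterating gives
$$
\mathbb E[\Phi_M;H]\le Cd^{-10}+C\eta^2\le C\eta^2 .
$$

With rotated momenta, (9) bounds the right side of (15) by
$$
-z^2+C\eta^2N^{-2}\log^{16}d=-z^2+o(N^{-2}).
$$
Iterating this bound gives $\mathbb E[z_M^2;H]=o(N^{-2})$. Markov's inequality completes the proof. $\square$

### B.4 Proof of Lemma 4.5

Define an auxiliary law $\mathbb Q$. It agrees with the true law for the first $M$ steps. After that, it draws $u$ from $\mu$ and sets $u'=u$. Under $\mathbb Q$, the first chain is still multinomial HMC. It therefore stays in $G_0$ through time $j$ with probability at least $1-1/d$.

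A maximal coupling gives $(u,u)$ the mass $\mu(u)\min\{1,\nu(u)/\mu(u)\}$. So every event $H$ determined by the first $j$ steps satisfies
$$
\mathbb P(H)\ge\mathbb E_{\mathbb Q}\big[e^{-D};H\big],\qquad
D=\sum_{n=M}^{j-1}\Big|\log\frac{\mu_n(u_n)}{\nu_n(u_n)}\Big|.\tag{16}
$$

When $u'=u$, equations (10) and (14) give
$$
\sqrt{r^+}\le\sqrt r\,\Big(|\cos s|+\frac{4|s|\,\|\Pi p\|}{\sqrt d}\Big),\qquad
z^+=z\cos^2s-\frac2N(b-b')\phi(u).
$$
Suppose $x,y\in G$. The first bound in (11) still holds, and $\mathbb E_{\mathbb Q}u^2\le C$ by Lemma A.1. Therefore
$$
\mathbb E_{\mathbb Q}\sqrt{r^+}\le\Big(1-\frac1{2N}\Big)\sqrt r,\qquad
\mathbb E_{\mathbb Q}|z^+|\le\Big(1-\frac1N\Big)|z|+\frac{C\varrho}N.\tag{17}
$$

Set $\Psi=|z|+C_2\sqrt r$ for shared momenta, with $C_2$ large, and $\Psi=|z|$ for rotated momenta. From (9), (17) and Lemma A.2(1),
$$
\mathbb E_{\mathbb Q}\Psi^+\le\Big(1-\frac1{4N}\Big)\Psi,\qquad
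\mathbb E_{\mathbb Q}\Big[\Big|\log\frac{\mu(u)}{\nu(u)}\Big|;\,p\in G\Big]\le C\Psi.\tag{18}
$$

Let $n_*$ be the first $n\ge M$ with $X_n\notin G_0$ or $|z_n|>1/50$. For $M\le n<n_*$ both states lie in $G$, since $|\|x\|^2-\|y\|^2|=|z|\zeta d/(1-\zeta)$.

Condition on a state at time $M$ that satisfies the conclusion of Lemma 4.4. Then $\Psi_M\le C\eta$ with shared momenta and $\Psi_M\le1/N$ with rotated momenta. Three estimates follow.

- The process $\Psi_{n\wedge n_*}$ is a nonnegative supermartingale. The probability of stopping by time $j$ because $|z|>1/50$ is at most $50\Psi_M=o(1)$.
- By (18), the terms of $D$ with $n<n_*$ and $p_n\in G$ have total mean at most $CN\Psi_M$. With probability at least $3/4$, their sum is at most four times that bound.
- By (17) and $j-M\ge M$, we have $\mathbb E_{\mathbb Q}[\sqrt{r_j};\,n_*\ge j]\le d^{-20}$.

Now remove the conditioning. With probability $1-o(1)$, all the momenta lie in $G$ and the first chain stays in $G_0$. Hence, with $\mathbb Q$-probability at least $\frac12\cdot\frac34-o(1)\ge\frac14$,
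$$
X_j\in G,\qquad\|X_j-Y_j\|\le d^{-3},\qquad
D\le\begin{cases}C\Lambda&\text{with shared momenta},\\ C&\text{with rotated momenta}.\end{cases}
$$
Applying (16) to this event proves the lemma. $\square$
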